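# On the Difficulty of Recognizing a Power Law in a Graphical Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many samples from a graphical model are needed to tell that its unobserved graph follows a power law? We answer this for ferromagnetic Ising models on Chung–Lu graphs with $p$ nodes. Throughout the high-temperature phase, the exponent $\beta$ becomes identifiable at a sharp, explicit threshold $c_*(\beta)\log p$. Below it, the data are asymptotically indistinguishable from those of a graph with bounded expected degrees. The whole degree distribution has a strictly larger sharp threshold, equal to the threshold for recovering a positive fraction of the edges. In the low-temperature phase, which includes all $2<\beta\le3$, a number of samples independent of $p$ separates any two exponents.**

## I. Introduction

Graphical model selection is the problem of inferring the Markov graph of a distribution from samples. Many networks are believed to have power-law degrees, and this belief has shaped both estimators and lower bounds. Tandon and Ravikumar [1] showed that exact recovery of a random power-law graph on $p$ nodes needs $\Omega(\log p)$ samples. Logarithmically many samples suffice under restrictions on the couplings and degrees [2], [3].

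These works take the power law as given, although the graph is never observed. In this paper we ask when the data can confirm it: how many samples distinguish a power-law Markov graph from one with a lighter tail, or with no hubs at all?

The closest earlier results concern planted structures. Neykov and Liu [4] give worst-case rates for testing graph properties in Ising models. Cao, Neykov and Liu [5] test a star against the empty graph, up to constants, with couplings at most of the order of the inverse degree. Mossel and Sridhar [6] show that finding one hub of degree $p^{1/2-\epsilon}$ from epidemic cascades takes $\Omega(\log p/\log\log p)$ cascades, and they ask about hubs in Ising models. The link between hubs and sparse mixture detection [7]–[9] appears in their work. In our problem the coupling is fixed, there are hubs at every scale, and both hypotheses may have a giant component.

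Our main contribution is the exact threshold $c_*(\beta)\log p$ for recognizing the exponent at high temperature (Theorems 1 and 3). We also show that estimating the degree distribution, or even the fraction of isolated vertices, requires as many samples to first order as recovering almost the whole graph (Theorems 2 and 4). This second threshold is strictly larger, so the tail of the degree distribution is easier to learn than its bulk. Finally, at low temperature the cost of recognizing the exponent drops to a constant (Theorem 5).

## II. Preliminaries

Fix a known $\theta>0$ and let $t=\tanh\theta$. The Ising model on a graph $G$ with vertex set $[p]$ is
$$P_G(\sigma)\propto\prod_{uv\in G}(1+t\sigma_u\sigma_v),\qquad \sigma\in\{\pm1\}^p,$$
with expectation $\langle\cdot\rangle_G$. We observe $n$ independent samples $\mathbf X\sim P_G^n$. Let $x_v\in\{\pm1\}^n$ be the column of vertex $v$, and let $z_{uv}$ be the coordinatewise product of $x_u$ and $x_v$. We write $\|\cdot\|$ for the $\ell_1$ norm of a signed measure, and "whp" for "with probability tending to one as $p\to\infty$". Constants $C$ do not depend on $p$ or $n$.

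### A. Random Power Law Graphs

For weights $w=(w_1,\dots,w_p)$, put
$$\rho=\sum_i w_i,\qquad \nu=\frac1\rho\sum_i w_i^2,\qquad w(B)=\sum_{i\in B}w_i.$$
The Chung–Lu graph [10] contains each pair $uv$ independently with probability $\lambda_{uv}=\min(1,w_uw_v/\rho)$. As in the average Chung–Lu model of [1], the vertices are then relabelled uniformly at random. Let $Q_w$ be the resulting law of $\mathbf X$. All $n$ samples come from the same graph.

For $2<\beta\le\infty$, let $\gamma=1/(\beta-1)$. A sequence of weight vectors, one for each $p$, belongs to $\mathcal W_\beta$ if for some constant $K\ge1$,
$$K^{-1}(p/i)^\gamma\le w_i\le K(p/i)^\gamma\qquad\text{for all } i. \tag{1}$$
This class contains the weights used in [1], and $\mathcal W_\infty$ consists of bounded weights. The slack $K$ makes $\beta$ a property of the tail. In a rigid parametric family it could instead be read off from two moments.

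The Ising transition on such graphs is at $t\nu=1$ [11]. We call $w$ *high-temperature* if $\limsup t\nu<1$, and *low-temperature* if $\liminf t\nu>1$. If $\beta\le3$ then $\nu\to\infty$, so $w$ is low-temperature for every $\theta$.

### B. The Thresholds

Let $\Lambda(q)=\log\frac{(1+t)^q+(1-t)^q}{2}$ and $I=\Lambda'(1)=\theta t-\log\cosh\theta$. The number $I$ is the mutual information across an isolated edge. For $\beta>3$, define
$$c_*(\beta)=\sup_{1<q\le2}\frac{q-1-\gamma q}{\Lambda(q)}. \tag{2}$$
This is strictly increasing in $\beta$. Since $\Lambda(q)\ge(q-1)I$ by convexity, we have $c_*(\infty)=1/I$, and for finite $\beta$,
$$0<c_*(\beta)\le\frac{\beta-3}{\beta-1}\cdot\frac1I.$$
As $\theta\to0$, $\Lambda(q)/I\to q(q-1)$, and therefore
$$I\,c_*(\beta)\to\begin{cases}\frac12-\frac1{\beta-1},&3<\beta\le5,\\[3pt] \big(1-\frac1{\sqrt{\beta-1}}\big)^2,&\beta\ge5.\end{cases}$$
The limit is the Ingster–Donoho–Jin detection boundary [7], [8].

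### C. Standard Facts

**(F1)** *Griffiths and FKG inequalities* [12]. Expectations of spin products are nonnegative, and do not decrease when edges are added or vertices are merged. Adding nonnegative external fields increases the measure stochastically.

**(F2)** *Fisher's bound* [13]. In any multigraph, $\langle\sigma_u\sigma_v\rangle\le\sum_\Gamma t^{|\Gamma|}$, summed over self-avoiding paths from $u$ to $v$.

**(F3)** *Newman's inequality* [14]. The expectation $\langle\sigma_{u_1}\cdots\sigma_{u_{2m}}\rangle$ is at most the sum, over pairings, of the products of the pair correlations.

**(F4)** *Random-cluster (FK) representation* [15]. Let $\omega\subseteq G$ have density proportional to $2^{\mathrm{cyc}(\omega)}$ with respect to Bernoulli($t$) bond percolation, where cyc is the cycle rank. Giving the clusters of $\omega$ independent uniform signs produces $P_G$. Moreover, $\omega$ stochastically dominates Bernoulli($t$) percolation.

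For a set $A$ of non-edges, the definition of the model and (F1) give
$$\frac{dP_{G+A}}{dP_G}=\frac1{Z_A}\prod_{uv\in A}(1+t\sigma_u\sigma_v),\qquad Z_A\ge1. \tag{3}$$
We write $\kappa(z)=\prod_{l=1}^n(1+tz_l)$.

## III. Lower Bounds

Complete proofs of all statements follow the references.

### A. Hiding the Power Law

**Theorem 1.** *Let $3<\beta<\beta'\le\infty$, and let $w\in\mathcal W_\beta$ be high-temperature. There is $w'\in\mathcal W_{\beta'}$, with the same $\rho$ and $\nu$, such that for every $c<c_*(\beta)$ and $n\le c\log p$,*
$$\|Q_w-Q_{w'}\|\to0.$$

*Proof Summary for Theorem 1:* We remove the hubs one at a time. Each removal is compensated by adjusting a bounded number of lighter vertices, so that the first $\lceil\beta\rceil-2$ power sums of the weights stay fixed. Proposition 1 below bounds the cost of each step.

Fix $\nu_0<1/t$ and $\rho\asymp p$. On the set
$$\mathcal D=\Big\{w\ge0:\ \sum_i w_i\le\rho,\ \ \sum_i w_i^2\le\nu_0\rho,\ \ \max_i w_i^2\le\rho/2\Big\},$$
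define the graph and $Q_w$ using this fixed $\rho$. For $q\in(1,2]$, let
$$\eta=p^{1/q-1}e^{n\Lambda(q)/q},\qquad\text{so that }\eta\ge p^{-1/2}.$$

**Proposition 1.** *Fix $k\ge1$. Suppose $w,w'\in\mathcal D$ agree outside a set $B$, and $\sum_{i\in B}w_i^m=\sum_{i\in B}(w_i')^m$ for $m=1,\dots,k$. Then*
$$\|Q_w-Q_{w'}\|\le Cn^{2k+3}\big(\eta\,w(B)\big)^{k+1}.$$

Moment matching is a classical route to lower bounds for independent observations [16]. Here the columns interact through an unknown graph, and each added edge changes the partition function. The next two lemmas deal with this.

**Lemma 1.** *Let $S=\sum_{u,v}w_uw_v\langle\sigma_u\sigma_v\rangle_G$. For $w\in\mathcal D$ and every integer $m\ge1$, we have $\mathbb ES^m\le C_m\rho^m$.*

**Lemma 2.** *Let $G$ be any graph on $[p]$. Let $\pi\ge0$ satisfy $\sum_i\pi_i\le1$, and put $s^2=\langle(\sum_i\pi_i\sigma_i)^2\rangle_G$. Fix vertices $v_1,\dots,v_j$, not necessarily distinct. For $\mathbf i\in[p]^j$ and $A\subseteq[j]$, let $e_A=\{v_bi_b:b\in A\}$. Suppose that $|a(\mathbf i)|\le\pi_{i_1}\cdots\pi_{i_j}$, and that $a(\mathbf i)=0$ unless the pairs $v_bi_b$ are distinct non-edges. Then*
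$$\Big\|\sum_{\mathbf i}a(\mathbf i)\sum_{A\subseteq[j]}(-1)^{j-|A|}P^n_{G+e_A}\Big\|\le C_j\,n^{2j+1}\eta^j(1+s\sqrt p)^j.$$

### B. Hiding the Degree Distribution

**Theorem 2.** *Let $3<\beta<\infty$, let $w\in\mathcal W_\beta$ be high-temperature, and let $n\le c\log p$ with $c<1/I$.*

*(a) There are $\delta>0$ and $w'\in\mathcal W_\beta$, with the same $\rho$ and $\nu$, such that $\|Q_w-Q_{w'}\|\to0$, while the fractions of isolated vertices under $w$ and $w'$ concentrate at values at least $\delta$ apart.*

*(b) Any estimator that outputs $O(p)$ pairs finds $o(p)$ true edges in expectation.*

*Proof Summary for Theorem 2:* Below $1/I$ we can make $\eta$ polynomially small. Matching enough power sums then lets us alter linearly many weights, which gives (a). Part (b) is a standard change of measure.

## IV. Estimator Guarantees

### A. A Test at the Threshold

Fix $0<c<1/I$ and take $n=\lceil c\log p\rceil$. The function
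$$a_0(q)=1-c\big(q\Lambda'(q)-\Lambda(q)\big)$$
is decreasing on $[1,2]$, and $a_0(1)>0$. Take $q=2$ if $a_0(2)\ge0$, and otherwise let $q$ be the root of $a_0$.

Call two vertices *close* if their empirical correlation is at least $\tanh(q\theta)$. Let $\phi_r$ be the probability that the average of $n$ independent signs of mean $r$ reaches this level. Define
$$H_v=\#\{u\ne v:\ u\text{ is close to }v\}-(p-1)\phi_0.$$
The test *fires* if $\max_vH_v>(1+\sqrt{p\phi_0})\log^6p$. It takes $O(np^2)$ time. It is a form of hub screening [17], with the level chosen as in higher criticism [8].

**Theorem 3.** *Let $3<\beta\le\infty$, and let $w\in\mathcal W_\beta$ be high-temperature. If $c>c_*(\beta)$, the test fires whp. If $c<c_*(\beta)$, whp it does not fire.*

Any $c$ slightly above $c_*(\beta)$ therefore separates $\beta$ from a given $\beta'>\beta$, so Theorem 1 is sharp. Running the test on initial segments of the data, for a finite grid of values of $c$, estimates $\beta$ to any fixed accuracy.

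### B. Recovering the Bulk

**Theorem 4.** *Let $\beta>3$, let $w\in\mathcal W_\beta$ be high-temperature, and let $n=\lceil c\log p\rceil$ with $c>1/I$. Thresholding the empirical correlations gives a graph that whp differs from $G$ in $o(p)$ pairs. In particular, it estimates the degree distribution consistently in total variation.*

Theorems 2(b) and 4 are benchmarks proved by familiar arguments. Thresholds of this Kullback–Leibler form are known for hidden graphs with independent edge observations [18].

### C. Low Temperature

**Theorem 5.** *Let $2<\beta<b<\beta'\le\infty$. Let $w\in\mathcal W_\beta$ be low-temperature, and let $w'\in\mathcal W_{\beta'}$ be arbitrary. Decide for $\beta$ if some $p(\log n)^{1-b}$ columns of $\mathbf X$ are identical. Both error probabilities tend to zero as $p\to\infty$ and then $n\to\infty$.*

*Proof Summary for Theorem 5:* A vertex whose degree is a large multiple of $\log n$ follows the giant FK cluster in every sample. A vertex whose degree is a small multiple of $\log n$ does not. The largest class of identical columns thus measures the degree tail at scale $\log n$.

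## V. Conclusion

At high temperature a power-law Ising model passes through two sharp thresholds. Below $c_*(\beta)\log p$ samples, the power law cannot be recognized. Between $c_*(\beta)\log p$ and $(\log p)/I$, its exponent can be estimated, but the degree distribution and the edges cannot. Above $(\log p)/I$, almost all edges can be found. We have not treated the critical case $t\nu\to1$ or the uniform $(\alpha,\beta)$ ensemble of [1].

## Proofs

We label vertices by the indices of their weights. The random relabelling matters only in Proposition 1.

### Proof of Lemma 1

For $U\subseteq[p]$, merge $U$ into one vertex of weight $w(U)$, and let $S_U$ be the value of $S$ in the resulting multigraph. By (F1), $S_U$ increases with $U$. It does not depend on the edges inside $U$. We prove by induction on $m$ that
$$\mathbb ES_U^m\le C_m\big(\rho(1+|U|)\big)^m.$$
The case $m=0$ is trivial, and $U=\emptyset$ gives the lemma.

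By (F2), $S_U\le\sum_\Gamma h(\Gamma)\mathbf 1\{\Gamma\subseteq G\}$. Here $\Gamma$ ranges over directed self-avoiding paths of length $\ell\ge0$ in the merged complete graph, and $h(\Gamma)$ is $t^\ell$ times the product of the two endpoint weights. Cauchy–Schwarz gives $w(U)^2\le|U|\nu_0\rho$, and a path visits the merged vertex at most once. Hence
$$\sum_{|\Gamma|=\ell}h(\Gamma)\,\mathbb P(\Gamma\subseteq G)=\rho t^\ell\sum_{u_0,\dots,u_\ell\text{ distinct}}\ \prod_{i=0}^{\ell}\frac{w_{u_i}^2}{\rho}\le\rho\nu_0(t\nu_0)^\ell\big(1+(\ell+1)|U|\big). \tag{4}$$

Let $U'$ be the union of $U$ and the vertices of $\Gamma$. Then $|U'|\le|U|+\ell+1$ and $S_U\le S_{U'}$, and $S_{U'}$ is independent of the event $\{\Gamma\subseteq G\}$. Therefore
$$\mathbb ES_U^m\le\sum_\Gamma h(\Gamma)\,\mathbb P(\Gamma\subseteq G)\,\mathbb ES_{U'}^{m-1}.$$
Apply the induction hypothesis and (4). The sum over $\ell$ converges because $t\nu_0<1$. □

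For a pair $e=uv$, put $r_e=\langle\sigma_u\sigma_v\rangle_{G-e}$. Lemma 1 and (F1) give
$$\sum_e\lambda_e\,\mathbb Er_e\le\mathbb ES/\rho=O(1). \tag{5}$$

### Proof of Lemma 2

The case $j=0$ is trivial, so let $j\ge1$.

*Step 1: truncation.* Under the uniform law on $\{\pm1\}^n$, we have $\mathbb E\kappa=1$ and $\mathbb E\kappa^q=\eta^qp^{q-1}$. Write $\kappa-1=f+g$, where $f$ and $g$ are the centred versions of $\kappa\mathbf 1\{\kappa\le p\eta\}$ and $\kappa\mathbf 1\{\kappa>p\eta\}$. Then
$$\|f\|_2^2\le(p\eta)^{2-q}\,\mathbb E\kappa^q=p\eta^2,\qquad \|g\|_1\le2(p\eta)^{1-q}\,\mathbb E\kappa^q=2\eta. \tag{6}$$

*Step 2: removing the partition functions.* For an FK configuration $\omega$ on $G$, let
$$W_A(\omega)=\mathbb E\Big[\prod_{b\in A}(1+t\sigma_{v_b}\sigma_{i_b})\,\Big|\,\omega\Big],\qquad Z_A=\mathbb EW_A.$$
Every spin monomial has conditional mean 0 or 1, so $1\le W_A\le2^j$.

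We represent $1/Z_A$ by a randomly truncated geometric series, a device from Monte Carlo methods [19]. Let $\epsilon=2^{-j}$. Let the environment $\Omega$ consist of $n$ independent *rounds*. Round $l$ contains, all independently:

- an FK configuration $\omega_l$;
- an integer $N_l$ with $\mathbb P(N_l=m)=\epsilon(1-\epsilon)^m$ for $m\ge0$;
- further FK configurations $\omega_{l,1},\dots,\omega_{l,N_l}$.

Sample $l$ is obtained by signing the clusters of $\omega_l$. Put
$$\psi_{A,l}=\prod_{r=1}^{N_l}\frac{1-\epsilon W_A(\omega_{l,r})}{1-\epsilon}\in[0,1],\qquad \Psi_A=\prod_{l=1}^n\psi_{A,l}.$$
Then $\mathbb E\psi_{A,l}=\sum_m\epsilon(1-\epsilon Z_A)^m=1/Z_A$, and $\Psi_A$ is independent of $\mathbf X$.

Write $z_b=z_{v_bi_b}$. By (3), the signed measure in the lemma has density $\mathbb E[\Sigma\mid\mathbf X]$ with respect to $P_G^n$, where
$$\Sigma=\sum_{\mathbf i}a(\mathbf i)\sum_{A\subseteq[j]}(-1)^{j-|A|}\,\Psi_A\prod_{b\in A}\kappa(z_b).$$
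It suffices to bound $\mathbb E|\Sigma|$.

*Step 3: counting collisions.* Two vertices *touch* if they lie in the same cluster of some configuration in $\Omega$. In particular, each vertex touches itself. Call $v_1,\dots,v_j$ the *roots*. A tuple of vertices is *tied* if each entry touches a root or another entry.

Let $\chi(\omega)=\sum_C\pi(C)^2$, summed over clusters, and let $\tau=\sum_{\omega\in\Omega}\chi(\omega)^{1/2}$. The vertices touching a given vertex have $\pi$-mass at most $\tau$. The touching pairs have $\pi^{\otimes2}$-mass at most $\sum_\omega\chi(\omega)\le\tau^2$. It follows that for $m\le2j$,
$$\pi^{\otimes m}(\text{tied tuples})\le C\tau^m. \tag{7}$$
To see this, merge the roots, fix a spanning forest of the touching relation, and sum out its leaves one at a time. Each leaf costs at most $j\tau$, and the last edge of a component without a root costs at most $\tau^2$. There are boundedly many forests.

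The bound (7) also holds when only a set $L$ of rounds is used, with the corresponding sum $\tau_L$ in place of $\tau$. By Jensen's inequality and (F3),
$$\mathbb E\chi^m\le\Big\langle\Big(\sum_i\pi_i\sigma_i\Big)^{2m}\Big\rangle\le(2m-1)!!\,s^{2m}.$$
Since $N_l$ has all moments,
$$\mathbb E\tau_L^m\le Cs^m\qquad\text{for } |L|\le j+1,\ m\le j. \tag{8}$$

*Step 4: cancellation.* Call an index $b$ *free* in $\mathbf i$ if $i_b$ touches no root and no other entry. In that case $W_A=W_{A\setminus b}$ in every configuration of $\Omega$, so $\Psi_A=\Psi_{A\setminus b}$. Let $T$ be the set of indices that are not free. Then $\mathbf i_T$ is tied, and the inner sum in $\Sigma$ equals
$$R_T\prod_{b\notin T}(\kappa(z_b)-1),\qquad R_T=\sum_{A\subseteq T}(-1)^{|T|-|A|}\,\Psi_A\prod_{b\in A}\kappa(z_b).$$

Expand $\kappa-1=g+f$. This splits $\Sigma$ into $3^j$ terms, indexed by partitions $[j]=T\sqcup F_1\sqcup F_2$, of the form
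$$\Sigma'=\sum_{\mathbf i_{T\cup F_1}}\pi(\mathbf i_{T\cup F_1})\,R_T\prod_{b\in F_1}g(z_b)\cdot V,\qquad V=\sum_{\mathbf i_{F_2}}a'(\mathbf i)\prod_{b\in F_2}f(z_b).$$
Here $\pi(\cdot)$ denotes product mass. The coefficient $a'(\mathbf i)$ depends only on $\mathbf i$ and $\Omega$, satisfies $|a'(\mathbf i)|\le\pi(\mathbf i_{F_2})$, and vanishes unless the free set is exactly $F_1\cup F_2$.

Let $m=|F_2|$. Condition on $\Omega$ and on the signs of all clusters that meet a root or $\mathbf i_{T\cup F_1}$. For each tuple contributing to $V$, the vectors $z_b$, $b\in F_2$, remain independent and uniform. Expand $V^2$ over pairs of tuples. By Cauchy–Schwarz, the product of the $2m$ factors $f$ has conditional mean at most $\|f\|_2^{2m}$ in absolute value. The mean is zero if one of the $2m$ entries touches none of the others, because $f$ is centred. By (7), the conditional mean of $|V|$ is therefore at most $C(\|f\|_2\tau)^m$.

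Whenever $V$ has a nonzero coefficient, the $z_b$ with $b\in F_1$ are, given $\Omega$, uniform and independent of each other and of $R_T$. Hence
$$\mathbb E|\Sigma'|\le C\|g\|_1^{|F_1|}\|f\|_2^m\sum_{A\subseteq T}\sum_{\mathbf i_T}\pi(\mathbf i_T)\,\mathbb E\Big[\mathbf 1\{\mathbf i_T\text{ tied}\}\,\tau^m\prod_{l=1}^nY_l\Big], \tag{9}$$
where $Y_l=\psi_{A,l}W_A(\omega_l)$. Each $Y_l$ depends only on round $l$, lies in $[0,2^j]$, and has mean one.

*Step 5: only a few rounds matter.* A tie of $\mathbf i_T$ is witnessed by at most $j$ rounds. Adding the round that contributes most to $\tau$ gives
$$\mathbf 1\{\mathbf i_T\text{ tied}\}\,\tau^m\le\sum_{|L|\le j+1}\mathbf 1\{\mathbf i_T\text{ tied within }L\}\,(n\tau_L)^m.$$
For fixed $L$, the factors $Y_l$ with $l\notin L$ integrate to one, and the remaining factors are bounded. There are at most $Cn^{j+1}$ sets $L$. By (7) and (8), the double sum in (9) is at most $Cn^{2j+1}s^{|T|+m}$.

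Finally, (6) and $s\le\eta s\sqrt p$ give $\mathbb E|\Sigma'|\le Cn^{2j+1}\eta^j(s\sqrt p)^{|T|+m}$. □

### Proof of Proposition 1

Let $\Phi=\mathbb EP_G^n$ be the law of the data before relabelling. It is affine in each $\lambda_e$. For a set $F$ of distinct pairs,
$$\Big(\prod_{e\in F}\partial_{\lambda_e}\Big)\Phi=\mathbb E\Big[\prod_{e\in F}\frac{\mathbf 1\{e\notin G\}}{1-\lambda_e}\sum_{A\subseteq F}(-1)^{|F\setminus A|}P^n_{G+A}\Big]. \tag{10}$$

Let $J=k+1$ and $\pi_i=w_i/\rho$. By the chain rule, $\partial_{w_{v_1}}\cdots\partial_{w_{v_J}}\Phi$ is a sum over partial matchings of $[J]$. A matched pair $\{b,b'\}$ contributes the operator $\rho^{-1}\partial_{\lambda_{v_bv_{b'}}}$. An unmatched index $b$ contributes $\sum_i\pi_i\partial_{\lambda_{v_bi}}$. Terms with a loop or a repeated pair vanish.

Consider a matching with $m$ pairs, and let $j=J-2m$. In (10), fix $G$ and the subset $A_0$ of matched pairs that is added. Since $1-\lambda_e\ge1/2$, Lemma 2 applies to $G+A_0$ after dividing the coefficients by $2^J$. By (3), this graph has $s^2\le2^JS/\rho^2$.

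Averaging over $G$ with Lemma 1 bounds the term by $Cn^{2J+1}\rho^{-m}\eta^j$. This is at most $Cn^{2J+1}\eta^J$, because $\rho^{-1}\le C\eta^2$. Relabelling is an $\ell_1$ contraction. Thus every partial derivative of $w\mapsto Q_w$ of order $k+1$ has norm at most $Cn^{2k+3}\eta^{k+1}$ on $\mathcal D$.

Expand $Q_w$ to degree $k$ in the variables $(w_i)_{i\in B}$ around zero. The segments to $w$ and $w'$ lie in $\mathcal D$, and $w(B)=w'(B)$, so both remainders obey the claimed bound. The Taylor polynomial is symmetric because of the random relabelling. A symmetric polynomial of degree at most $k$ depends only on the first $k$ power sums, so it takes the same value at $w$ and $w'$. □

### Proof of Theorem 1

We first record a fact about adjusting weights. Let $F$ be one of the maps
$$y\mapsto\Big(\sum_ly_l^m\Big)_{m\le k}\ \text{ on $k$-tuples},\qquad y\mapsto\Big(\Big(\sum_ly_l^m\Big)_{m\le k},\ \sum_le^{-y_l}\Big)\ \text{ on $(k+1)$-tuples}.$$
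Its Jacobian is nonsingular when the coordinates are distinct. For the first map this is the Vandermonde determinant. For the second, Rolle's theorem shows that a nonzero combination of $1,y,\dots,y^{k-1},e^{-y}$ has at most $k$ zeros. The inverse function theorem gives:

**(A)** *For any compact set of tuples with distinct positive coordinates, there is $\delta_0>0$ with the following property. For $y$ in the set and $\|d\|_\infty\le\delta_0$, some $y'$ with $y/2\le y'\le2y$ satisfies $F(y')=F(y)+d$.*

Let $k\ge2$ be the largest integer with $k\gamma<1$. Choose an integer $R$ with $(R/2)^\gamma>K^2$. Then the intervals
$$J_l=\big[K^{-1}(2R^l)^{-\gamma},\ KR^{-l\gamma}\big],\qquad l\ge0,$$
are disjoint. Take $\delta_0$ from (A) for $J_0\times\dots\times J_{k-1}$. Since $k\gamma<1$, there is an integer $b$ with
$$\big(2K(kb)^\gamma\big)^k/b\le\delta_0. \tag{11}$$

Let $i_0=\lfloor p/(2kR^kb)\rfloor$. Give each $i\le i_0$ the *children*
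$$k(R^lbi+r)+l,\qquad 0\le r<b,\quad 0\le l<k.$$
Distinct triples $(i,r,l)$ give distinct children, and this child lies in $[kR^lbi,\,2kR^lbi]\subseteq(i,p]$. Put $h_i=(p/(kbi))^\gamma$. For each $r$, the weights of the $k$ children, divided by $h_i$, form a tuple in $J_0\times\dots\times J_{k-1}$.

Process $i=1,\dots,i_0$ in order. At step $i$, the children of $i$ are still unchanged. The current weight $\tilde w_i$ has been altered at most once, by a factor of at most two. Replace it by $w_i'=(p/i)^{1/(\beta'-1)}$. Both $\tilde w_i$ and $w_i'$ are at most $2K(kb)^\gamma h_i$. By (A) and (11), each of the $b$ tuples of children can be adjusted so that its $m$-th power sum changes by $(\tilde w_i^m-(w_i')^m)/b$ for all $m\le k$.

Each step preserves the first $k$ power sums, and in particular $\rho$ and $\nu$. All weights remain $O(p^\gamma)$ with $\gamma<1/2$, so for large $p$ we stay in $\mathcal D$. The final weights with $i>i_0$ are of constant order. Hence the final vector $w'$ belongs to $\mathcal W_{\beta'}$.

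The set changed at step $i$ has weight $O((p/i)^\gamma)$. Since $(k+1)\gamma\ge1$, Proposition 1 gives
$$\|Q_w-Q_{w'}\|\le Cn^{2k+3}\eta^{k+1}\sum_{i\le i_0}(p/i)^{(k+1)\gamma}\le Cn^{2k+3}(\eta p^\gamma)^{k+1}\log p.$$
If $c<c_*(\beta)$, some $q\in(1,2]$ satisfies $c\Lambda(q)<q-1-\gamma q$. For this $q$, $\eta p^\gamma$ is at most a fixed negative power of $p$. □

### Proof of Theorem 2

*(a)* Since $c\Lambda'(1)<1$, taking $q$ close to 1 gives $\eta\le p^{-\epsilon}$ for some $\epsilon>0$. Choose $k\ge2$ with $(k+1)\epsilon>1$. Take $R$ as above and $M=\lfloor p/(2R^k)\rfloor$.

The blocks $\{i,Ri,\dots,R^ki\}$, for $M<i\le2M$, are disjoint. Their weights lie in $(p/M)^\gamma(J_0\times\dots\times J_k)$, and hence in a fixed compact set to which (A) applies. In each block, increase $\sum e^{-w_i}$ by $\delta_0$ while preserving the first $k$ power sums. Proposition 1 gives
$$\|Q_w-Q_{w'}\|\le Cpn^{2k+3}\eta^{k+1}\to0.$$

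Since $\max_iw_i^2/\rho\to0$, the number of isolated vertices has mean $\sum_ie^{-w_i}+o(p)$. Its variance is $O(p)$ by the Efron–Stein inequality. The means under $w$ and $w'$ differ by $\delta_0M+o(p)$.

*(b)* Choose $\epsilon>0$ with $c(I+\theta\epsilon)<1-3\epsilon$. Fix a pair $e$. By (3), the law of $(G-e,\mathbf X)$ given $e\in G$ has density at most $\kappa(z_e)$ with respect to its law given $e\notin G$.

Given a graph containing $e$, the coordinates of $z_e$ are independent with mean $(t+r_e)/(1+tr_e)\le t+r_e$. So $\log\kappa(z_e)$ has mean at most $n(I+\theta r_e)$ and variance $O(n)$. When $r_e\le\epsilon$, Chebyshev's inequality gives $\kappa(z_e)\le p^{1-2\epsilon}$ whp, uniformly in $e$. Thus any estimator $\hat E$ satisfies
$$\mathbb P(e\in\hat E\mid e\in G)\le o(1)+\mathbb Er_e/\epsilon+2p^{1-2\epsilon}\,\mathbb P(e\in\hat E).$$
Multiply by $\lambda_e$ and sum over the pairs $uv$ with $w_uw_v\le p^\epsilon$. By (5), the result is $o(p)+O(p^{-\epsilon}\,\mathbb E|\hat E|)=o(p)$. The remaining pairs have $\sum\lambda_e\le p^{-\epsilon}\nu^2\rho=o(p)$. □

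### Proof of Theorem 3

*Case 1: $\beta=\infty$.* We first show that whp every cluster of the $n$ FK configurations has size at most $\log^3p$.

Averaged over $G$, Bernoulli($t$) percolation has independent edges with probabilities $t\lambda_{uv}$. Explore one of its clusters $\mathcal C$. The weight $Y$ discovered from a vertex $u$ satisfies, conditionally on the past,
$$\mathbb Ee^{yY}\le\exp\Big(\frac{tw_u}{\rho}\sum_vw_v(e^{yw_v}-1)\Big)\le e^{(1-\delta)yw_u}$$
for small constants $y,\delta>0$. Optional stopping gives $\mathbb Ee^{\delta y\,w(\mathcal C)}\le e^{yK}$. Since $w(\mathcal C)\ge|\mathcal C|/K$, cluster sizes have exponential tails.

In the FK model, an edge $e\in G$ is open and lies on an open cycle with probability $2tr_e/(1+tr_e)$. Hence $\mathbb E\,\mathrm{cyc}(\omega)=O(1)$ by (5). The density in (F4) is at most $2^{\mathrm{cyc}(\omega)}$. Splitting according to whether $\mathrm{cyc}(\omega)>\log^2p$, the probability of a cluster larger than $\log^3p$ is at most
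$$O(\log^{-2}p)+Cp\,2^{\log^2p}e^{-\delta y(\log^3p)/K}=o(1/n).$$
This proves the claim about cluster sizes.

On that event, each vertex shares a cluster with fewer than $D=\lceil n\log^3p\rceil$ others. Fix $v$. By greedy colouring, the vertices that share no cluster with $v$ split into $D$ classes, within which no two share a cluster. Given the configurations and $x_v$, the closeness indicators within a class are independent Bernoulli($\phi_0$). Bernstein's inequality and a union bound give, whp,
$$\max_vH_v\le D+CD\big(\sqrt{p\phi_0\log p}+\log p\big)=O(\log^5p)\,(1+\sqrt{p\phi_0}).$$
So the test does not fire.

*Case 2: $\beta<\infty$ and $c<c_*(\beta)$.* By Theorem 1, $Q_w$ is within $o(1)$ of a law covered by Case 1.

*Case 3: $c>c_*(\beta)$.* By Cramér's theorem, $p\phi_0=p^{a_0+o(1)}$ and $p^\gamma\phi_t=p^{a_1+o(1)}$, where $a_0=a_0(q)$ and
$$a_1=\gamma-c\big((q-1)\Lambda'(q)-\Lambda(q)\big).$$
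By (2),
$$qa_1-(q-1)a_0=c\Lambda(q)-(q-1-\gamma q)>0.$$
Either $q=2$ or $a_0=0$. In both cases $a_1>a_0/2\ge0$.

Let $v$ be the vertex of weight $w_1$, and let $N$ be its neighbourhood. Whp $|N|\asymp p^\gamma$. The spins $(\sigma_v\sigma_u)_{u\ne v}$ follow the Ising model on $G-v$ with external field $\theta$ on $N$. Put
$$\Delta=\sum_{\{u,u'\}\subseteq N}\langle\sigma_u\sigma_{u'}\rangle_{G-v}.$$
Since $N$ is independent of $G-v$, Lemma 1 gives $\mathbb E\Delta\le w_1^2\,\mathbb ES/\rho^2=O(p^{2\gamma-1})$.

By (F4), $P_{G-v}$ gives each configuration on $N$ probability at least $(1-\Delta)2^{-|N|}$. By (F3), $\langle\prod_{u\in N}(1+t\sigma_u)\rangle_{G-v}\le e^\Delta$. So the law of $(\sigma_v\sigma_u)_{u\in N}$ is pointwise at least $1-2\Delta$ times that of independent signs of mean $t$. As $n\,\mathbb E\Delta\to0$, the number of neighbours close to $v$ can be coupled whp with a Binomial$(|N|,\phi_t)$ variable. It is therefore $p^{a_1+o(1)}$ whp. The centring term $|N|\phi_0$ is $O(\sqrt{p\phi_0})$.

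The contribution of the non-neighbours to $H_v$ is an increasing function of the $z_{vu}$. By (F1), it stochastically dominates the same sum under zero field on $G-v$, which has mean zero. For uniform columns whose coordinates have correlation $r\in[0,1]$, the Fourier expansion shows that the two indicators have covariance at most $r\phi_0$. The zero-field sum thus has variance at most $K^2S\phi_0$, and by Lemma 1 it is $O(\sqrt{p\phi_0})$ in probability.

Hence $H_v\ge p^{a_1-o(1)}$ whp, and the test fires. □

### Proof of Theorem 4

Let $\mathcal I$ be the Cramér rate function of fair signs, so that $\mathcal I(t)=I$. Choose $\zeta$ and $\epsilon>0$ with $t^2+\epsilon<\zeta<t$ and $c(\mathcal I(\zeta)-\epsilon)>1$. Output the pairs whose empirical correlation is at least $\zeta$.

An edge has correlation at least $t$, so it is missed with probability $o(1)$. A pair with correlation at most $\epsilon$ is output with probability at most $(1+\epsilon)^ne^{-n\mathcal I(\zeta)}=o(1/p)$. By Lemma 1, the expected number of pairs with correlation in $(\epsilon,t^2+\epsilon]$ is $O(p)$, and each is output with probability $o(1)$. These three groups contribute $o(p)$ errors in expectation.

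It remains to count non-edges with correlation above $t^2+\epsilon$. Fix $L$. By (F2), such a pair is of one of two kinds.

- Paths longer than $L$ contribute more than $\epsilon$ to its bound. By (4), the expected number of these pairs is at most $C(t\nu_0)^Lp$.
- It is joined by two paths of length at most $L$. Then both endpoints are within distance $L$ of a cycle of length at most $2L$. Counting cycles with an attached path, the expected number of such vertices is $O_L(1+\sum_iw_i^3/\rho)=O_L(p^\gamma)=o(\sqrt p)$. So whp there are $o(p)$ of these pairs.

Letting $L\to\infty$ completes the proof. □

### Proof of Theorem 5

*Under $w'$.* Let $d=(\log n)/(4\theta)$. A vertex of weight below $d/8$ has degree at least $d$ with probability at most $(e/8)^d$. By (1), the expected fraction of vertices of degree at least $d$ is therefore $o((\log n)^{1-b})$ as $n\to\infty$.

A vertex of degree below $d$ takes each sign with conditional probability at least $1/(1+e^{2\theta d})\ge1/(2\sqrt n)$, given all other spins. Its column equals that of a specified other vertex with probability at most $e^{-\sqrt n/2}$.

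A class of $p(\log n)^{1-b}$ identical columns either has half its members of degree at least $d$, or contains $\Omega(p^2(\log n)^{2-2b})$ pairs of lower-degree vertices. By Markov's inequality, both events have vanishing probability in the stated limit.

*Under $w$.* Choose a constant $M$ such that $V_M=\{i:w_i\le M\}$ satisfies
$$\liminf\ \frac t\rho\sum_{i\in V_M}w_i^2>1.$$
This is possible by (1). If $\beta>3$, the omitted part of $\nu$ tends to zero uniformly as $M\to\infty$. If $\beta\le3$, the retained part diverges.

By (F4), we may couple the $l$-th FK configuration to contain a Bernoulli($t$) percolation $\xi_l$ of $G$. Averaged over $G$, each $\xi_l$ has independent edges with probabilities $t\lambda_{uv}$. On $V_M$ it is a rank-one random graph with weights bounded above and below and mean offspring bounded away from one from above. Such a graph whp has a component of size at least $\delta p$, for a constant $\delta>0$. This is [20, Theorem 3.1], applied along subsequences on which the weight distribution converges.

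Take a large constant $C'$, and let $n$ be large enough that $C'\log n>M$. A vertex of weight at least $C'\log n$ has no $\xi_l$-edge to this component with probability at most $n^{-2}+o(1)$. By (1), there are $\Omega(p(\log n)^{1-\beta})$ such vertices. With probability $1-O(1/n)-o(1)$, at least half of them are attached to the component for every $l\le n$. These vertices have identical columns, and for large $n$ there are more than $p(\log n)^{1-b}$ of them. □
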